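# Selective Classification via Repeated One-Sided Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Selective classification (SC) asks for the largest coverage attainable with error at most $\varepsilon$. Gangrade, Kag and Saligrama decoupled this task into a one-sided prediction (OSP) problem for each of the $K$ classes, and bounded the resulting loss in coverage by $2\varepsilon$. We show how to remove this loss, and determine the optimal rate at which it can be removed. For every distribution and model class, $T$ rounds of reweighted OSP give a randomised classifier with error at most $\varepsilon$ and coverage loss at most $4\varepsilon/\sqrt T$. For $K\ge3$, every black-box procedure with $T$ rounds loses at least $\varepsilon/(17\sqrt T)$ in the worst case. For one round and small $\varepsilon$, the optimal loss is exactly $\frac{K-2}{2K-2}\varepsilon$. Given $n$ samples and a class of VC dimension $d$, the scheme meets the error constraint with no slack and loses $\widetilde O(\sqrt{Kd/(n\varepsilon)})$ in coverage, which is minimax optimal up to a logarithmic factor.

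## 1 Introduction

A selective classifier may decline to label a query, and can thereby reach error rates that are impossible in standard classification [Cho70]. Its quality at a target error $\varepsilon$ is measured by its coverage, the probability that it gives a label.

Gangrade, Kag and Saligrama [GKS21] formulate SC as a search for $K$ disjoint decision sets. Disjointness makes this a packing problem. They therefore drop it, and let each class look separately for a large set with few false positives. Their central guarantee, Proposition 1 of that paper, is that this OSP relaxation loses at most $2\varepsilon$ in coverage. Together with their generalisation bound, it gives error $\varepsilon+\widetilde O(n^{-1/2})$ and coverage within $2\varepsilon+\widetilde O(n^{-1/2})$ of the optimum. The term $2\varepsilon$ persists with infinite data, which raises the question of what decoupling must cost.

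**Our Contributions.** We keep the OSP problems decoupled and leave their constraints unchanged, but solve them repeatedly, lowering the weight of points claimed by several classes.

- After $T$ rounds the coverage gap is at most $4\varepsilon/\sqrt T$, independently of $K$ and of the model class. One round already achieves $\frac{K-2}{2K-2}\varepsilon<\varepsilon/2$ (Proposition 1).
- For $K\ge3$, both the rate and the one-round constant are optimal among black-box procedures, even those that solve arbitrarily many problems per round (Proposition 2). A lower bound on the number of calls holds without the black-box restriction (Proposition 3).
- The finite sample scheme attains error at most $\varepsilon$ at the minimax rate in $K,d,n$ and $\varepsilon$, up to a logarithm (Proposition 4).
- A gap of $\sigma$ can be reached with $O(K\varepsilon^2\sigma^{-2}\log(2/\sigma))$ weighted binary classifications. Up to the logarithm, no black-box procedure uses fewer (Proposition 5).

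### 1.1 Related Work

**Decoupled methods.** The closest work is [GKS21]. For two classes, Kalai, Kanade and Mansour [KKM12] had already reduced reliable learning with abstention to agnostic learning, and we do not claim the absence of a gap at $K=2$ as a new phenomenon. Charoenphakdee et al. [CCZS21] recover the Bayes optimal rule from one-versus-rest cost-sensitive classifiers when rejection costs less than $1/2$. We allow arbitrary model classes and impose no such condition. Indeed, our main hard instance corresponds to a rejection cost of $2/3$.

**Omniprediction** turns agnostic learners into predictors that are good for many objectives. It has been developed for constrained problems [HLRY23], for abstention at a fixed cost [CK25], and for multiclass losses [HTY26]. These methods suggest that some iterative scheme should make the gap vanish. Our contribution is the optimal rate, including its proportionality to $\varepsilon$ and independence of $K$, together with the lower bounds. We know of no earlier results of this kind.

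**Statistical rates.** Proposition 4 of [GKS21] avoids the $2\varepsilon$ loss, but only by solving the coupled empirical problem, and it allows slack in the error. Kalan, Deng and Hamidi [KDH26] obtain near-minimax rates for binary abstention under class-conditional constraints. They also solve a coupled problem, and their constants depend on the target errors. We borrow their use of random abstention to remove slack, and our statistical lower bound uses paired points, as theirs does.

**Techniques.** Our reweighting is a form of dual decomposition. It uses longest-queue scheduling [TE92] and the drift-plus-penalty analysis [Nee10]. The further step needed here is to charge every term of that analysis to a false positive, which produces the factor $\varepsilon$. The oracle lower bounds are in the spirit of those for boosting [Fre95, KL24].

## 2 Formulation and Methods

**Notation.** The pair $(X,Y)$ has law $\mathbb P$ on $\mathcal X\times[1:K]$, with $K\ge2$. The model class $\mathscr S$ is a family of subsets of $\mathcal X$ that contains $\varnothing$. We write $\mathbb P(\mathcal S)$ for $\mathbb P(X\in\mathcal S)$, and $z_+=\max(z,0)$. We take maxima to be attained, and make the usual measurability assumptions. The letter $c$ denotes universal constants that may change between occurrences.

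### 2.1 Formulation of SC

Our benchmark is that of [GKS21]:

$$
C(\varepsilon)=\max_{\mathcal S_1,\dots,\mathcal S_K\in\mathscr S}\ \sum_k\mathbb P(\mathcal S_k)\quad\text{s.t.}\quad\sum_k\mathbb P(X\in\mathcal S_k,Y\ne k)\le\varepsilon,\quad\text{the }\mathcal S_k\text{ are a.s. disjoint.}\tag{SC}
$$

A *rule* is a map $h:\mathcal X\to[0,1]^K$ with $\sum_kh_k\le1$. It predicts $k$ with probability $h_k(x)$, and rejects with the remaining probability. Define

$$
\operatorname{cov}(h)=\mathbb E\sum_kh_k(X),\qquad\operatorname{acc}(h)=\mathbb E\,h_Y(X),\qquad\operatorname{err}(h)=\operatorname{cov}(h)-\operatorname{acc}(h).
$$

A rule is *feasible* if $\operatorname{err}(h)\le\varepsilon$. Its *gap* is $C(\varepsilon)-\operatorname{cov}(h)$.

#### 2.1.1 Design choices

*Randomisation.* As in [GKS21], our output is improper. Unlike theirs, it is randomised, and all of our lower bounds allow this.

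When $X$ has no atoms, the randomness can be frozen at arbitrarily small cost (compare [CNG19]). Partition $\mathcal X$ into pieces of mass at most $\zeta$, and fix an independent seed on each piece. This gives deterministic disjoint sets whose error and coverage have unchanged means and variances at most $\zeta/4$. Scaling the rule by a factor just below one, and then taking $\zeta$ small, preserves feasibility with high probability.

*Unused error.* A feasible rule can be *topped up* by replacing each rejection, with probability $\rho$, by a uniformly random label. Put $\kappa=K/(K-1)$. With the largest feasible $\rho\le1$, the coverage becomes

$$
\min\{1,\ \operatorname{cov}(h)+\kappa(\varepsilon-\operatorname{err}(h))\}\ \ge\ \min\{1,\ \operatorname{acc}(h)+\varepsilon\}.\tag{1}
$$

### 2.2 Relaxation and Repeated One-Sided Prediction

For a weight $w_k:\mathcal X\to[0,1]$, the weighted OSP problem of class $k$ is

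$$
\max_{\mathcal S\in\mathscr S}\ \mathbb E[w_k(X)\mathbf 1_{\mathcal S}(X)]\quad\text{s.t.}\quad\mathbb P(X\in\mathcal S,Y\ne k)\le\alpha_k\varepsilon.\tag{OSP-k}
$$

A *round* solves these problems, and keeps the allocation $\alpha\ge0$, $\sum_k\alpha_k\le1$, with the largest total value. It thus maximises $\sum_k\mathbb E[w_k\mathbf 1_{\mathcal S_k}]$ over all tuples, disjoint or not, that meet the error constraint of (SC). The scheme of [GKS21] uses one round with $w_k\equiv1$.

We give each point $x$ one queue per label. A label adds a token to its queue whenever it claims $x$, and at most one token is served per round. Let $\eta=1/\sqrt T$ and $b_0(x)=0\in\mathbb Z^K$. For $t=1,\dots,T$:

- **Price.** Set $p_{t,k}(x)=\min\{1,\eta\,b_{t-1,k}(x)\}$.
- **Solve.** Run a round with $w_k=1-p_{t,k}$, obtaining $\mathcal S_1^t,\dots,\mathcal S_K^t$. Set $v_{t,k}(x)=\mathbf 1\{x\in\mathcal S_k^t\}$.
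- **Serve.** If $b_{t-1}(x)\ne0$, let $u_t(x)$ be the unit vector at its first largest coordinate. Otherwise, let $u_t(x)$ be the unit vector at the first nonzero coordinate of $v_t(x)$, or zero if there is none. Set $b_t=b_{t-1}+v_t-u_t$, which is nonnegative.

The queues at any point can be recomputed from its memberships in the returned sets.

The average claim $q=\frac1T\sum_tv_t$ may sum to more than one, so we *trim* it. For $q\in\mathbb R^K$, let

$$
\tau(q)=\max_{A\subseteq[1:K],\ |A|\ge2}\ \frac{\left(\sum_{k\in A}q_k-1\right)_+}{|A|-1},
$$

which can be computed by sorting. With $k^*$ the first largest coordinate of $q$, set

$$
h_{k^*}=q_{k^*},\qquad h_k=(q_k-\tau(q))_+\quad\text{for }k\ne k^*.\tag{2}
$$

The scheme returns $h$, topped up.

**Proposition 1.** *For every $\mathbb P$, $\mathscr S$, $K\ge2$ and $\varepsilon\ge0$, the following hold.*

*(a) The scheme with $T$ rounds returns a feasible rule with coverage at least*
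$$C(\varepsilon)-\frac{4\varepsilon}{\sqrt T}.$$

*(b) If $T=1$, and (2) is replaced by a uniform choice among the labels that claim $x$, then the returned rule is feasible and has gap at most $\frac{K-2}{2K-2}\varepsilon$.*

The proof (§A.1) rests on two observations. The total movement of the queues at a point is at most four times the number of false claims on it. Further, trimming harms the true label only where false claims average more than $1/2$, an event of probability at most $2\varepsilon$.

### 2.3 Limits of Decoupling

We next compare the scheme with procedures that may optimise any objective over a single set at a time.

**Definition.** An *instance* consists of $\mathbb P$ and an ordered finite class $\mathscr S$. A *black-box procedure* operates as follows. Let $V$ be the vector of memberships of $X$ in the sets returned so far.

- The procedure knows the law of $(V,Y)$.
- A *call* specifies any $[-\infty,\infty)$-valued function of the law of $(\mathbf 1_{\mathcal S}(X),V,Y)$, and receives its first maximiser $\mathcal S\in\mathscr S$.
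- A *round* consists of any number of calls with the same $V$.
- The output is any rule that depends on $X$ only through the final $V$.

The value $-\infty$ encodes constraints. Both the infinite sample scheme of [GKS21] and the scheme above are therefore black-box procedures.

**Proposition 2.** *Let $K\ge3$ and $0<\varepsilon\le1/3$. In each case below, there is an instance on which every feasible output of every black-box procedure has at least the stated gap.*

*(a) With $T$ rounds: $\varepsilon/(17\sqrt T)$.*

*(b) With one round, if $\varepsilon\le1/(K+1)$: $\frac{K-2}{2K-2}\varepsilon$.*

*(c) With $Q\ge1$ calls in total: $\varepsilon/(33\sqrt N)$, where $N=\lceil12Q/\lfloor K/3\rfloor\rceil$.*

The optimal $T$-round gap is thus $\Theta(\varepsilon/\sqrt T)$, uniformly in $K\ge3$. The proof (§A.2) hides two disjoint sets among overlapping decoys that look identical when examined one at a time.

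The obstruction survives if the learner may inspect features and the returned sets in full.

**Proposition 3.** *Let $K\ge3$, $0<\varepsilon\le1/3$ and $n,Q\ge1$. Consider any randomised learner on finite domains that sees $n$ samples and accesses $\mathscr S$ only through $Q$ calls. Each call specifies an arbitrary objective $\Psi(\mathcal S,\mathbb P)$, and receives its lexicographically first maximiser in $\mathscr S$. There are $\mathbb P$ and $\mathscr S$, with $|\mathscr S|\le40Q+3$, such that with probability at least $0.9$ the output is infeasible or has gap at least $\varepsilon/(17\sqrt Q)$.*

### 2.4 Finite Sample Properties

Let $d=\max\{1,\mathrm{vc}(\mathscr S)\}$ be finite, let $\delta\in(0,1)$, and put

$$
\Delta=\frac{K\,(d\log(2n)+\log(1/\delta))}{n}.
$$

We run the scheme on the empirical law of $n$ samples, with a slightly enlarged budget, and use $n$ further samples to top up. Empirical errors are multiples of $1/n$. A round therefore needs at most $K(n+1)$ OSP problems, followed by a knapsack dynamic program to choose $\alpha$.

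**Proposition 4.** *(a) For every $\varepsilon\in(0,1]$ and $T\ge1$, the empirical scheme with $T$ rounds yields rules $g,g'$ such that, with probability at least $1-\delta$,*

$$
\begin{aligned}
\operatorname{err}(g)&\le\varepsilon+c(\sqrt{\varepsilon\Delta}+\Delta),&\qquad\operatorname{cov}(g)&\ge C(\varepsilon)-4\varepsilon/\sqrt T-c\sqrt\Delta,\\
\operatorname{err}(g')&\le\varepsilon,&\operatorname{cov}(g')&\ge C(\varepsilon)-4\varepsilon/\sqrt T-c\sqrt{\Delta/\varepsilon}.
\end{aligned}
$$

*(b) For every $K\ge2$ and $d\ge1$, there is a class of VC dimension $d$ with the following property. For every $\varepsilon\in(0,1/8]$ and every learner using $n$ samples, there is a law under which, with probability at least $1/7$, the output is infeasible or has gap at least*

$$
\frac1{68}\min\left\{1,\sqrt{\frac{Kd}{n\varepsilon}}\right\}.
$$

The statistical terms do not grow with $T$, although the rules are built from $KT$ sets. Once $T\ge\varepsilon^2/\Delta$, the rule $g$ has gap $O(\sqrt\Delta)$. This removes the $2\varepsilon$ from the finite sample guarantee of [GKS21], and shrinks its leading error slack by a factor $\sqrt\varepsilon$. Once $T\ge\varepsilon^3/\Delta$, the rule $g'$ matches part (b) up to a factor $O(\sqrt{\log(2n)})$, for fixed $\delta<1/7$. See §A.4.

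## 3 Method

The constrained problems and the search over $\alpha$ can both be replaced by ordinary weighted binary classification. For $\lambda\ge0$, modify the Solve step so that each class makes the single call

$$
\max_{\mathcal S\in\mathscr S}\ \mathbb E\big[\mathbf 1_{\mathcal S}(X)\,\big(1-p_{t,k}(X)-\lambda\mathbf 1\{Y\ne k\}\big)\big].\tag{3}
$$

Let $h^\lambda$ be the trimmed rule after $T$ such steps, and let $\bar e(\lambda)=\mathbb E\sum_{k\ne Y}q_k(X)$ for that run.

**Selecting the multiplier.** If $\bar e(0)\le\varepsilon$, top up $h^0$ and stop. Otherwise proceed as follows.

- Starting from $[0,1+1/\varepsilon]$, bisect until $\lambda_+-\lambda_-\le1/\sqrt T$, maintaining $\bar e(\lambda_-)>\varepsilon\ge\bar e(\lambda_+)$. This does not require $\bar e$ to be monotone.
- Choose $\beta\in[0,1]$ with $\beta\bar e(\lambda_-)+(1-\beta)\bar e(\lambda_+)=\varepsilon$.
- Top up $\beta h^{\lambda_-}+(1-\beta)h^{\lambda_+}$.

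**Proposition 5.** *For $\varepsilon\in(0,1]$, this black-box procedure returns a feasible rule with gap at most $5\varepsilon/\sqrt T$. Consequently, any gap $\sigma\in(0,\varepsilon]$ is attained with $O(K\varepsilon^2\sigma^{-2}\log(2/\sigma))$ calls of the form (3).*

The proof is in Appendix B. By Proposition 2(c), black-box procedures need $\Omega(K\varepsilon^2\sigma^{-2})$ calls whenever $K\ge3$, $\varepsilon\le1/3$ and $\sigma\le\varepsilon/50$.

## 4 Conclusion

For three or more classes, the worst-case cost of decoupling SC into $T$ rounds of single-set problems is $\Theta(\varepsilon/\sqrt T)$. A reweighting that uses only the overlaps of earlier solutions attains this rate, and is also near-minimax in its use of samples. A logarithmic factor remains open in each of the call complexity and the statistical rate. We have not evaluated the scheme empirically.

## A Appendix to §2

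### A.1 Proof of Proposition 1

For $q\in[0,1]^K$ and a label $y$, define

$$
e(q,y)=\sum_{k\ne y}q_k,\qquad\ell(q,y)=\min\{\tau(q),\,(2e(q,y)-1)_+\}.
$$

We use two deterministic lemmas, which are proved at the end of this subsection.

**Lemma 6.** *The vector $h$ in (2) satisfies $0\le h\le q$, $\sum_kh_k\le1$, and $h_y\ge q_y-\ell(q,y)$ for every $y$.*

**Lemma 7.** *For any $v_1,\dots,v_T\in\{0,1\}^K$ and any label $y$, the prices and average defined in §2.2 satisfy*

$$
\ell(q,y)\le\frac1T\sum_t\Big(\langle p_t,v_t\rangle-\max_kp_{t,k}\Big)+\frac{4e(q,y)}{\sqrt T}.
$$

*Proof of part (a).* Let $\bar e=\mathbb E\,e(q(X),Y)$. Every round meets the error constraint, so $\operatorname{err}(h)\le\bar e\le\varepsilon$. Since $q_y=\sum_kq_k-e(q,y)$, the lemmas give

$$
\operatorname{acc}(h)\ge\mathbb E[q_Y-\ell(q,Y)]\ge\frac1T\sum_t\mathbb E\Big[\langle\mathbf 1-p_t,v_t\rangle+\max_kp_{t,k}\Big]-\Big(1+\frac4{\sqrt T}\Big)\bar e.\tag{4}
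$$

Let $v^*$ be the vector of indicators of an optimal tuple for (SC). Almost surely it has at most one nonzero coordinate, so

$$
\mathbb E\Big[\langle\mathbf 1-p_t,v^*\rangle+\max_kp_{t,k}\Big]\ge C(\varepsilon).\tag{5}
$$

This tuple is a candidate in every round, so (5) also holds with $v_t$ in place of $v^*$. Hence

$$
\operatorname{acc}(h)\ge\mathbb E[q_Y-\ell(q,Y)]\ge C(\varepsilon)-\big(1+4/\sqrt T\big)\varepsilon.\tag{6}
$$

The claim follows from (1) and $C(\varepsilon)\le1$. ∎

*Proof of part (b).* Write $s=\sum_kv_{1,k}(X)$, $i=v_{1,Y}(X)$ and $e=s-i$. Then $\mathbb Es\ge C(\varepsilon)$ and $\mathbb Ee\le\varepsilon$. In particular, the rule $h=v_1/\max(1,s)$ is feasible. When $s\ge1$, the contribution of $(X,Y)$ to $\operatorname{cov}(h)-\kappa\operatorname{err}(h)$ is

$$
1-\kappa\Big(1-\frac is\Big)=s-\kappa e+(s-1)\Big(\kappa-1-\frac{\kappa i}s\Big)\ge s-\Big(1+\frac\kappa2\Big)e.
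$$

For $s=1$, the inequality uses only $\kappa\le2$. For $s\ge2$, it uses $\kappa-1-\kappa i/s\ge-(1-\kappa/2)$ and $s-1\le e$. When $s=0$, the contribution and the final expression both vanish.

Thus $\operatorname{cov}(h)-\kappa\operatorname{err}(h)\ge C(\varepsilon)-(1+\kappa/2)\varepsilon$. By (1), the gap after topping up is at most $(1-\kappa/2)\varepsilon=\frac{K-2}{2K-2}\varepsilon$. ∎

*Proof of Lemma 6.* Clearly $0\le h\le q$. Let $A=\{k^*\}\cup\{k:q_k>\tau(q)\}$. If $|A|=1$, then $\sum_kh_k=q_{k^*}\le1$. Otherwise,

$$
\sum_kh_k=\sum_{k\in A}q_k-(|A|-1)\tau(q)\le1.
$$

The last claim is immediate for $y=k^*$. For $y\ne k^*$, we have $q_y\le q_{k^*}\le e(q,y)$, and so $\tau(q)\le(\sum_kq_k-1)_+\le(2e(q,y)-1)_+$. Therefore $\ell(q,y)=\tau(q)\ge q_y-h_y$. ∎

*Proof of Lemma 7.* Write $e=e(q,y)$, so that $Te$ tokens arrive with labels other than $y$.

We first bound the movement of the queues. In each round, a queue moves by $-1$, $0$ or $1$. The queues other than $y$ move up at most $Te$ times in total. If queue $y$ moves up, then $v_t\ne0$, so some token is served, and its label is not $y$. No queue serves more tokens than it receives, so this also happens at most $Te$ times. Finally, no queue moves down more often than up. Hence

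$$
\sum_t\|v_t-u_t\|_2^2\le4Te.\tag{7}
$$

Let $\phi(z)=\int_0^z\min\{1,\eta r\}\,dr$ for $z\ge0$, and let $\Phi(b)=\sum_k\phi(b_k)$. The derivative $\phi'$ is $\eta$-Lipschitz, and $\nabla\Phi(b_{t-1})=p_t$. The service rule ensures that $\langle p_t,u_t\rangle=\max_kp_{t,k}$. So

$$
\Phi(b_t)-\Phi(b_{t-1})\le\langle p_t,v_t\rangle-\max_kp_{t,k}+\frac\eta2\|v_t-u_t\|_2^2.
$$

Summing over $t$ and using (7),

$$
\Phi(b_T)\le\sum_t\Big(\langle p_t,v_t\rangle-\max_kp_{t,k}\Big)+2\eta Te.\tag{8}
$$

Let $z_1\ge z_2$ be the two largest coordinates of $b_T$. We have $Tq=b_T+\sum_tu_t$, and at most $T$ tokens are served. For $|A|\ge2$, this gives

$$
T\Big(\sum_{k\in A}q_k-1\Big)\le z_1+(|A|-1)z_2\le(|A|-1)(z_1+z_2).
$$

Since $z\le\phi(z)+1/(2\eta)$, it follows that $T\tau(q)\le\Phi(b_T)+1/\eta$.

If $e\le1/2$, then $\ell(q,y)=0$. If $e>1/2$, then $\ell(q,y)\le\tau(q)$ and $1/\eta\le2e/\eta$. In both cases,

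$$
T\ell(q,y)\le\Phi(b_T)+2e/\eta.
$$

Substitute (8) and $\eta=1/\sqrt T$ to finish. ∎

### A.2 Proof of Proposition 2

#### A.2.1 The hard instance

Fix integers $N\ge1$ and $M\ge0$. Set

$$
\gamma=\frac{0.8}{\sqrt N},\qquad r=\frac{1-\gamma}{1+\gamma},\qquad\theta_i=\frac{r^i}{1+r^i}\quad(i=0,1,2).
$$

The values of $1-2\theta_i$ are respectively $0$, $\gamma$ and $2\gamma/(1+\gamma^2)$.

The instance $\mathcal I(N,M)$ involves a mass $m$, which is fixed below. With probability $1-m$, the feature $X$ is a special point $*$, and $Y$ is uniform on $\{1,2,3\}$. Otherwise the example is *active*, and a hidden variable $W$ takes the values $0,1,2$ with probabilities $\frac8{11},\frac2{11},\frac1{11}$. Given $W=i$, draw the following independently:

- a label $Y$, equal to $3$ if $i=1$, and uniform on $\{1,2\}$ otherwise;
- coins $D_1,\dots,D_M\sim\mathrm{Bernoulli}(\theta_i)$;
- a variable $Z\in\{1,2,\bot\}$, with probabilities $\theta_i,\theta_i,1-2\theta_i$.

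An active example has $X=(D_1,\dots,D_M,Z)$. The ordered class is

$$
\varnothing,\ \mathcal D_1,\dots,\mathcal D_M,\ \mathcal Z_1,\mathcal Z_2,\qquad\text{where }\mathcal D_j=\{D_j=1\},\quad\mathcal Z_k=\{Z=k\}.
$$

None of these sets contains $*$.

Let $h^*$ predict $k$ on $\mathcal Z_k$, for $k=1,2$, and reject elsewhere. Its error given activity is $(4+4\theta_1+\theta_2)/11\in[\frac4{11},\frac{13}{22}]$. We choose $m$ so that $\operatorname{err}(h^*)=\varepsilon$. Then $22\varepsilon/13\le m\le11\varepsilon/4<1$.

Let $J(h)=\operatorname{cov}(h)-\frac32\operatorname{err}(h)$. This is the expected reward when a correct label earns $1$, a wrong label earns $-1/2$, and rejection earns $0$. For every feasible $h$,

$$
C(\varepsilon)-\operatorname{cov}(h)\ge J(h^*)-J(h).\tag{9}
$$

Let $f$ predict $1$ on active examples, and reject $*$. Labels $1$ and $2$ are symmetric, so the expected rewards of $h^*$ and $f$ differ only on $\{Z=\bot\}$. There, $f$ earns $-1/2$ if $W=1$, and $1/4$ on average if $W=2$. Thus

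$$
J(h^*)-J(f)=m\Big(\frac2{11}\cdot\frac\gamma2-\frac1{11}\cdot\frac{2\gamma}{1+\gamma^2}\cdot\frac14\Big)\ge\frac{m\gamma}{22}\ge\frac{\varepsilon\gamma}{13}>\frac{\varepsilon}{17\sqrt N}.\tag{10}
$$

**Lemma 8.** *Suppose we observe whether the example is active and, if it is, at most $N$ conditionally independent $\mathrm{Bernoulli}(\theta_W)$ coins that are independent of $Y$ given $W$. For every outcome, the action of $f$ maximises the conditional expected reward.*

*Proof.* A label of conditional probability $\pi$ earns $(3\pi-1)/2$ on average. So rejection is optimal at $*$.

On an active example, a sequence of $j\le N$ coins with $a$ ones has likelihood $L_i=r^{ia}/(1+r^i)^j$ under $W=i$. Therefore

$$
\frac{L_1^2}{L_0L_2}=\Big(\frac{2(1+r^2)}{(1+r)^2}\Big)^j=(1+\gamma^2)^j\le\exp(0.64)<2.
$$

It follows that $8L_0+L_2\ge2\sqrt{8L_0L_2}\ge4L_1$. The posterior probability of $W=1$ is $2L_1/(8L_0+2L_1+L_2)$, which is thus at most $1/3$. So label $1$ is a most likely label, and it has probability at least $1/3$. ∎

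#### A.2.2 Proofs of the three bounds

*Proof of part (a).* Use $\mathcal I(T,T)$. We claim that after $t\le T$ rounds, only $\varnothing,\mathcal D_1,\dots,\mathcal D_t$ can have been returned.

Suppose this holds for some $t<T$. Then all of $\mathcal D_{t+1},\dots,\mathcal D_T,\mathcal Z_1,\mathcal Z_2$ induce the same law of $(\mathbf 1_{\mathcal S}(X),V,Y)$. No set after $\mathcal D_{t+1}$ can therefore be a first maximiser, and the claim follows by induction.

By Lemma 8, the output satisfies $J(h)\le J(f)$. Now apply (9) and (10). ∎

*Proof of part (b).* Take three points $x_0,x_1,x_2$, each of mass $\varepsilon$ and with $Y$ uniform on $\{1,2\}$. Add a fourth point $*$ with

$$
\mathbb P(X=*,Y=k)=\frac{1-\varepsilon}K-\varepsilon\mathbf 1\{k\le2\}\ge0.
$$

Then $Y$ is uniform on $[1:K]$ given $X\ne x_0$. Order the class as $\varnothing,\{x_0\},\{x_1\},\{x_2\}$. Assigning the last two sets to labels $1$ and $2$ shows that $C(\varepsilon)\ge2\varepsilon$.

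The three singletons have the same joint law with $Y$, so one round can return only $\varnothing$ and $\{x_0\}$. The output is therefore constant on $\{X\ne x_0\}$, and this event contributes zero to $\operatorname{cov}-\kappa\operatorname{err}$. The point $x_0$ contributes at most $(1-\kappa/2)\varepsilon$. A feasible output thus has coverage at most $(1+\kappa/2)\varepsilon$, and gap at least $(1-\kappa/2)\varepsilon$. ∎

*Proof of part (c).* Take $B=\lfloor K/3\rfloor$ equally likely copies of $\mathcal I(N,N-1)$, with disjoint domains and disjoint triples of labels. Let the class be the union of their classes, keeping the order within each copy. Define $h^*$ and $f$ copy by copy, so that (9) and (10) still hold.

By the argument of part (a), a $\mathcal Z$-set of a copy can be returned only after all $N-1$ of its $\mathcal D$-sets have been. Call a copy *opened* if one of its $\mathcal Z$-sets is returned. At most $Q/N\le B/12$ copies are opened. On the other copies, Lemma 8 shows that the output gains nothing over $f$, even if it is told which copy $X$ lies in.

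On an opened copy, let the output see all of $X$. An outcome $Z\in\{1,2\}$ has the likelihood of one further coin showing $1$. By Lemma 8, there is no gain on these outcomes, nor at $*$. On $\{Z=\bot\}$, reveal $W$ as well. Then $f$ is optimal unless $W=1$, in which case the gain is at most $3/2$. The gain within an opened copy is therefore at most $\frac32\cdot\frac2{11}m\gamma=\frac3{11}m\gamma$. By (9) and (10), the gap is at least

$$
\frac{m\gamma}{22}-\frac1{12}\cdot\frac{3m\gamma}{11}=\frac{m\gamma}{44}\ge\frac{\varepsilon\gamma}{26}\ge\frac\varepsilon{33\sqrt N}.\qquad∎
$$

### A.3 Proof of Proposition 3

Take $\mathcal I(Q,M)$ with $M=40Q$, and lower its active mass from $m$ to $(1-\zeta)m$, for a small $\zeta>0$. Attach an independent example from this law to each $x\in[1:H]$, and call its label $Y_x$. Let $\mathbb P$ be uniform on the pairs $(x,Y_x)$. The attached examples define sets $\mathcal D_j,\mathcal Z_k\subseteq[1:H]$, a class $\mathscr S$, and rules $h^*$ and $f$.

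Let $H\to\infty$ with all else fixed. With probability tending to one, the $M+3$ sets are distinct, and

$$
(1-2\zeta)\varepsilon\le\operatorname{err}(h^*)\le\varepsilon,\qquad J(h^*)-J(f)\ge(1-2\zeta)\varepsilon\gamma/13.\tag{11}
$$

*The $\mathcal Z$-sets are rarely returned.* For $k=1,2$, run the learner on the class $\{\varnothing,\mathcal D_1,\dots,\mathcal D_M,\mathcal Z_k\}$, using the same sample and internal randomness. Condition on these and on $\mathbb P$. The sets $\mathcal D_1,\dots,\mathcal D_M,\mathcal Z_k$ are exchangeable, and the run depends only on the unordered class. So the probability that they are distinct and $\mathcal Z_k$ is returned is at most $Q/(M+1)<1/40$.

Each call returns the top member of the class under a total order on subsets. Suppose that neither run returns its $\mathcal Z$-set. Induction on the calls then shows that both runs, and the run on $\mathscr S$, coincide with the run on $\{\varnothing,\mathcal D_1,\dots,\mathcal D_M\}$. This has probability at least $0.95-o(1)$.

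*The decoys do not help.* Put $\mathcal D_0=\varnothing$. For $\mathbf j\in[0:M]^Q$, let $h^{\mathbf j}$ be the output when the answers are forced to be $\mathcal D_{j_1},\dots,\mathcal D_{j_Q}$. If this output is undefined, take it to be zero.

Fix $\mathbf j$, and condition on the sample, the internal randomness, the set of active points, and these $Q$ sets. This fixes $h^{\mathbf j}$. The labels of the unsampled points remain independent. By Lemma 8, the reward of $h^{\mathbf j}$ minus that of $f$ has nonpositive mean at each such point. These differences lie in $[-3/2,3/2]$, and the sampled points have mass at most $n/H$. Hoeffding's inequality and a union bound over the $(M+1)^Q$ sequences give

$$
\max_{\mathbf j}J(h^{\mathbf j})\le J(f)+\zeta
$$

with probability tending to one.

On the intersection of these events, (11) shows that any feasible output has gap at least $(1-2\zeta)\varepsilon\gamma/13-\zeta-3\zeta\varepsilon$. For small $\zeta$, this exceeds $\varepsilon/(17\sqrt Q)$. For large $H$, the intersection has probability at least $0.9$. Averaging over the random construction yields a fixed instance. ∎

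### A.4 Proof of Proposition 4

#### A.4.1 Proof of the lower bound

We use Assouad's method. Let $X$ be uniform on $2Kd$ points, arranged in pairs, and let $\mathscr S$ consist of all sets of size at most $d$. Assign $d$ pairs to each label. A uniformly random sign for each pair declares one of its points good and the other bad. The assigned label is replaced by a fixed different label with probability $2\varepsilon$ at the good point, and $2\varepsilon(1+\gamma)\le1/2$ at the bad point, where

$$
\gamma=\min\big\{1,\sqrt{Kd/(8n\varepsilon)}\big\}.
$$

Covering the good points shows that $C(\varepsilon)\ge1/2$.

Let $U$ and $U'$ be a rule's average acceptance probabilities on the good and bad points respectively. The assigned label is always a most likely one, so feasibility implies $U+(1+\gamma)U'\le1$. Rearranging, the gap of a feasible rule is at least

$$
\frac{1-U-U'}2\ge\frac{\gamma}{2+\gamma}\Lambda,\qquad\text{where }\Lambda=\frac{1-U+U'}2\in[0,1].
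$$

By the bound $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$, two sample laws that differ in one sign have KL divergence at most $4n\varepsilon\gamma^2/(Kd)\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

Averaging over each sign in turn gives $\mathbb E[U-U']\le1/2$. Hence $\mathbb E\Lambda\ge1/4$, and $\Lambda\ge1/8$ with probability at least $1/7$. The same holds for some fixed choice of signs. On this event, a feasible output has gap at least $\gamma/24$. The claim follows since $24\sqrt8<68$. ∎

#### A.4.2 Proof of the upper bounds

We use two published results.

**Lemma 9** (relative VC bounds; [BBL05, Theorem 5.1] with Sauer's lemma). *Let a class of events have VC dimension at most $d$, where $d\ge1$. Let $\widehat{\mathbb P}$ be the empirical law of $n$ samples, and put $D_u=(d\log(2n)+u)/n$. With probability at least $1-\exp(-u)$, every event $A$ in the class satisfies*

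$$
|\mathbb P(A)-\widehat{\mathbb P}(A)|\le c\Big(\sqrt{\min\{\mathbb P(A),\widehat{\mathbb P}(A)\}\,D_u}+D_u\Big).
$$

**Lemma 10** ([Mau16, Corollary 4]). *Let $\mathcal F$ be a class of vector-valued functions, and let $\psi_1,\dots,\psi_n$ be $L$-Lipschitz in the Euclidean norm. For fixed points $x_i$ and independent uniform signs $\xi_i,\xi_{ik}$,*

$$
\mathbb E\sup_{F\in\mathcal F}\sum_i\xi_i\psi_i(F(x_i))\le\sqrt2L\ \mathbb E\sup_{F\in\mathcal F}\sum_{i,k}\xi_{ik}F_k(x_i).
$$

We may assume that $\Delta\le1$, since otherwise rejecting everything suffices. In particular, $K\le2n$.

*Step 1: the error constraint.* Apply Lemma 9 to the class of events $\{X\in\mathcal S\}$, and to the $K$ classes of events $\{X\in\mathcal S,Y\ne k\}$. Take $u=\log(3(K+1)/\delta)$, so that $D_u\le c\Delta/K$.

For a tuple of sets, let $a$ be either its total mass or its total one-sided error, and let $\hat a$ be the empirical counterpart. By Cauchy–Schwarz, there is a universal $c_0$ such that, with probability at least $1-\delta/3$, every tuple satisfies

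$$
|a-\hat a|\le c_0\big(\sqrt{\min(a,\hat a)\Delta}+\Delta\big).\tag{12}
$$

Set

$$
\varepsilon_1=\varepsilon+c_0(\sqrt{\varepsilon\Delta}+\Delta),\qquad\varepsilon_2=\varepsilon_1+c_0(\sqrt{\varepsilon_1\Delta}+\Delta)\le\varepsilon+c(\sqrt{\varepsilon\Delta}+\Delta).
$$

Run $T$ rounds on $\widehat{\mathbb P}$ with budget $\varepsilon_1$, obtaining $q$ and the trimmed rule $h$. Applying (12) to each round gives

$$
\operatorname{err}(h)\le\mathbb E\,e(q,Y)\le\varepsilon_2,\qquad\mathbb E\sum_kq_k\le1+\varepsilon_2\le c_1,
$$

for a universal $c_1$.

An optimal tuple for (SC) is almost surely disjoint on the sample. By (12), it has empirical error at most $\varepsilon_1$ and empirical coverage at least $C(\varepsilon)-c\sqrt\Delta$. So (6), applied to $\widehat{\mathbb P}$, gives

$$
\widehat{\mathbb E}[q_Y-\ell(q,Y)]\ge C(\varepsilon)-\varepsilon-4\varepsilon/\sqrt T-c\sqrt\Delta.\tag{13}
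$$

*Step 2: generalisation, uniformly in $T$.* Let $\mathcal Q$ consist of all maps $q$ whose coordinates are averages of indicators of sets in $\mathscr S$, and which satisfy $\mathbb E\sum_kq_k\le c_1$. Append to each the coordinate $q_0=\sum_{k\ge1}q_k$. Then

$$
q_y-\ell(q,y)=q_y-\min\{\tau(q_1,\dots,q_K),\,(2q_0-2q_y-1)_+\}.
$$

The function $\tau$ is a maximum of affine functions whose gradients have norm at most $\sqrt2$. The right side is therefore $(1+2\sqrt2)$-Lipschitz in $(q_0,\dots,q_K)$. On $\mathcal Q$, it takes values in $[-1,1]$.

Write $\Xi(\mathcal S)=\frac1n\sum_i\xi_i\mathbf 1_{\mathcal S}(X_i)$, and let

$$
G=\mathbb E\sup_{\mathcal S\in\mathscr S}\big[\Xi(\mathcal S)-\sqrt\Delta\,\mathbb P(\mathcal S)\big].
$$

Symmetrisation and Lemma 10 give

$$
\mathbb E\sup_{q\in\mathcal Q}(\widehat{\mathbb E}-\mathbb E)[q_Y-\ell(q,Y)]\le c\,\mathbb E\sup_{q\in\mathcal Q}\frac1n\sum_i\sum_{k=1}^K(\xi_{ik}+\xi_{i0})q_k(X_i)\le c\,(2c_1\sqrt\Delta+2KG).
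$$

For the last inequality, add and subtract $2\sqrt\Delta\,\mathbb E\sum_{k\ge1}q_k$, and use that each $q_k$ is an average of indicators.

To bound $G$, note that $\Xi(\mathcal S)$ is the difference of the empirical probabilities of $\{X\in\mathcal S,\xi=1\}$ and $\{X\in\mathcal S,\xi=-1\}$. Both events have probability $\mathbb P(\mathcal S)/2$. By Lemma 9, with probability at least $1-2\exp(-u)$, all $\mathcal S\in\mathscr S$ satisfy

$$
\Xi(\mathcal S)\le c\big(\sqrt{\mathbb P(\mathcal S)D_u}+D_u\big)\le\sqrt\Delta\,\mathbb P(\mathcal S)+cD_u/\sqrt\Delta.
$$

Integrating this tail gives $G\le cd\log(2n)/(n\sqrt\Delta)\le c\sqrt\Delta/K$.

The expected supremum over $\mathcal Q$ is thus at most $c\sqrt\Delta$. By McDiarmid's inequality, the supremum itself is at most $c\sqrt\Delta$ with probability at least $1-\delta/3$. The learnt $q$ lies in $\mathcal Q$ by Step 1. Hence (13) and Lemma 6 give

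$$
\operatorname{acc}(h)\ge C(\varepsilon)-\varepsilon-4\varepsilon/\sqrt T-c\sqrt\Delta.\tag{14}
$$

*Step 3: topping up.* Let $R=1-\operatorname{cov}(h)$. Hoeffding's inequality on the second sample provides estimates $\bar E$ and $\bar R>0$ such that, with probability at least $1-\delta/3$,

$$
0\le\bar E-\operatorname{err}(h)\le c\sqrt\Delta,\qquad0\le\bar R-R\le c\sqrt\Delta.
$$

Let $g$ replace each rejection of $h$ by a random label with probability $\rho=\min\{1,(\varepsilon_2-\bar E)_+/\bar R\}$. Then

$$
\operatorname{err}(g)\le\operatorname{err}(h)+(\varepsilon_2-\bar E)_+\le\varepsilon_2.
$$

The added coverage satisfies

$$
\rho R\ge\rho\bar R-c\sqrt\Delta\ge\min\{R,\varepsilon-\operatorname{err}(h)\}-c\sqrt\Delta.
$$

So $\operatorname{cov}(g)\ge\min\{1,\operatorname{acc}(h)+\varepsilon\}-c\sqrt\Delta$, and (14) gives the claim for $g$.

Finally, the rule $g'=(\varepsilon/\varepsilon_2)g$ is feasible. Its coverage is below that of $g$ by at most $\min\{1,(\varepsilon_2-\varepsilon)/\varepsilon\}\le c\sqrt{\Delta/\varepsilon}$. A union bound over the three steps completes the proof. ∎

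## B Appendix to §3

*Proof of Proposition 5.* Fix a run with multiplier $\lambda$, and let $e_t=\mathbb E\,e(v_t,Y)$.

We first check the right endpoint of the bisection. Comparing each call (3) with $\varnothing$, and summing over $k$, gives $\lambda e_t\le\mathbb E\sum_kv_{t,k}\le1+e_t$. At $\lambda=1+1/\varepsilon$, this yields $\bar e(\lambda)\le\varepsilon$, as required.

Next, compare each call with the corresponding set of an optimal tuple for (SC). Summing over $k$ and using (5),

$$
\mathbb E\Big[\langle\mathbf 1-p_t,v_t\rangle+\max_kp_{t,k}\Big]\ge C(\varepsilon)+\lambda(e_t-\varepsilon).
$$

Inequality (4) holds for any sequence of sets, so

$$
\operatorname{acc}(h^\lambda)\ge C(\varepsilon)+\lambda(\bar e(\lambda)-\varepsilon)-\big(1+4/\sqrt T\big)\bar e(\lambda),\qquad\operatorname{err}(h^\lambda)\le\bar e(\lambda).\tag{15}
$$

If $\bar e(0)\le\varepsilon$, the gap bound follows from (15) and (1). Otherwise, the mixture is feasible by the choice of $\beta$, and

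$$
\beta\lambda_-(\bar e(\lambda_-)-\varepsilon)+(1-\beta)\lambda_+(\bar e(\lambda_+)-\varepsilon)=-(\lambda_+-\lambda_-)(1-\beta)(\varepsilon-\bar e(\lambda_+))\ge-\frac\varepsilon{\sqrt T}.
$$

Averaging (15) shows that the mixture has accuracy at least $C(\varepsilon)-\varepsilon-5\varepsilon/\sqrt T$. By (1), its gap after topping up is at most $5\varepsilon/\sqrt T$.

There are at most $2+\lceil\log_2((1+1/\varepsilon)\sqrt T)\rceil$ runs, each making $KT$ calls. For $T=\lceil25\varepsilon^2/\sigma^2\rceil$, we have $(1+1/\varepsilon)\sqrt T\le12/\sigma$, which gives the stated count. ∎
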